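# Sharp Accuracy Limits of Topology-Independent Linear Estimators for Target Tracking under Sampled Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the sampled-data estimators of Ge, Guan, Hu, He and Liao can be improved when all robots apply the same linear time-invariant filters, of arbitrary memory, to the weighted average of their neighbours' messages. Let each robot send $p$ real numbers per sampling period $h$, let $\gamma_2$ bound the target acceleration, and let $\mu$ be the spectral gap of the network. If the estimator is stable on every rooted digraph, its worst error for sinusoidal targets is at least $\frac2p\tan(\frac{\pi}{2p})\,\gamma_2h^2/\mu^2$. This holds as an upper limit along every family of networks whose gaps tend to zero with consecutive ratios tending to one. For each $p\ge2$, an explicit estimator attains the constant on strongly connected aperiodic digraphs whose links to the target become weak. In that limit, and at an equal number of transmitted values per second, the sinusoidal error of the first-order estimator of Ge et al. can be reduced by any factor below $4/\pi$, and by no more. Without stability on all digraphs, every fixed estimator with exponentially fading memory still has error of order at least $\mu^{-3/2}$. Their second-order estimator attains this order on undirected chains.

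## 1 Introduction

A networked robotic system can follow a target that only a few robots observe if each robot runs a distributed estimator and steers towards its estimate. Ge et al. [1] gave two such distributed controller-estimator algorithms (DCEA) in which messages are exchanged only at sampling times. With gains at most one, their first-order estimator is stable on every rooted digraph. Their second-order estimator needs a sampling period adapted to the digraph. In both cases the estimation error is bounded by a multiple of the sampling period, with a constant defined through a matrix norm that is not explicit. Since sampling is meant to save communication, it is natural to ask what accuracy a given amount of communication can buy.

Several related limitations are known. Second-order consensus with fixed gains is unstable on long directed rings [2], whereas serial and collaborative protocols are stable on all rooted digraphs [3, 4]. Cascades driven by higher differences track time-varying signals [5], and consensus filters can be accelerated when bounds on the spectrum are known [6]. For symmetric vehicle strings, error growth has been proved for scalar controllers of any order [7, 8], and proportional-derivative (PD) coupling amplifies disturbances by order $n^3$ [9]. Vector messages in unidirectional strings are considered in [10], and optimization methods with instance-independent coefficients in [11]. To our knowledge, the best tracking error attainable with a given message size by an estimator that is stable on all digraphs has not been determined.

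This paper finds that error in the small-gap limit, for identical linear estimators that use the weighted average of the received messages. There are three contributions.

1) In contrast to the upper bounds in [1] and the stability results in [2–4], we prove a lower bound for all such estimators. Its constant is $c_p=\frac2p\tan\frac{\pi}{2p}$. It allows infinite memory, several rounds per period and periodic schedules.

2) We attain $c_p$ for sinusoidal targets on weakly pinned aperiodic digraphs, with one round per period and no spectral information. On these networks the first-order estimator of [1] is asymptotically optimal for $p=2$. It is within the factor $4/\pi$ of optimal at any fixed transmission rate.

3) When stability on all digraphs is not required, we show that the exponent $3/2$ behind the $n^3$ law of [9] cannot be lowered by messages of any fixed size, provided that the memory fades exponentially.

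*Notations:* $\mathrm i$ is the imaginary unit, $\mathbb C_+=\{s:\operatorname{Re}s>0\}$, and $\mathbf 1$ is the all-ones vector. The spectrum and spectral radius of a matrix are $\sigma(\cdot)$ and $\rho(\cdot)$. The Chebyshev polynomial $\mathrm{Ch}_p$ is defined by $\mathrm{Ch}_p(\cos\vartheta)=\cos p\vartheta$. We put
$$\theta_0=\frac{\pi}{2p},\qquad c_p=\frac2p\tan\theta_0\quad(p\ge2),\qquad c_1=\infty .$$

## 2 Problem Formulation and Preliminaries

### 2.1 Dynamic Models and Estimation Problem

The estimators of [1] act on each coordinate separately, so we consider one coordinate. The target satisfies
$$\dot\varepsilon_0=\upsilon_0,\qquad \dot\upsilon_0=a_0,\qquad |a_0|\le\gamma_2 ,$$
and the sampling times are $t_k=t_0+kh$.

The robots form the set $\mathcal I=\{1,\dots,n\}$, the target is node $0$, and $\mathcal J=\mathcal I\cup\{0\}$. Robot $i$ listens to node $j$ with weight $w_{ij}\ge0$, where $w_{ii}=0$. A *network* $\mathcal G$ is such a weighted digraph with a spanning tree rooted at node $0$. Let
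$$\varpi_i=\sum_{j\in\mathcal J}w_{ij},\qquad \mathcal D=[w_{ij}/\varpi_i]_{i,j\in\mathcal I},\qquad \mathcal L=I-\mathcal D .$$
Then $\rho(\mathcal D)<1$ [1, Lemma 1]. The *gap* of $\mathcal G$ is $1-\rho(\mathcal D)$.

**Definition 1.** A *linear estimator of size $p$* has messages $y_j(k)\in\mathbb R^p$ and position estimates $\varepsilon_i(t_k)$ given, for $i\in\mathcal I$, by
$$\begin{aligned}
u_i(k)&=\sum_{j\in\mathcal J}\frac{w_{ij}}{\varpi_i}\,y_j(k),& y_i(k)&=\sum_{l\ge0}T_l\,u_i(k-l),\\
\varepsilon_i(t_k)&=\sum_{l\ge0}C_l\,u_i(k-l),& y_0(k)&=\sum_{l\ge0}B_l\begin{bmatrix}\varepsilon_0(t_k-h\tau_l)\\ h\upsilon_0(t_k-h\tau_l)\end{bmatrix}.
\end{aligned}\tag{1}$$
The real matrices $T_l,C_l,B_l$ are absolutely summable, $\tau_l\ge0$, and $T_0$ is strictly lower triangular. All signals vanish before $t_0$.

A nonzero $T_0$ lets a robot use numbers received earlier in the same period, so (1) covers several rounds of exchange. It also covers periodically time-varying estimators, with $h$ the length of a full cycle and $p$ the number of values sent during it.

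Write $T(z)=\sum T_lz^l$, $C(z)=\sum C_lz^l$ and $b(s)=\sum e^{-s\tau_l}B_l\,\mathrm{col}(1,s)$.

**Definition 2.** The estimator is *stable* on $\mathcal G$ if $\det(I-\lambda T(z))\ne0$ for all $|z|\le1$ and $\lambda\in\sigma(\mathcal D)$. It is *universal* if it is stable on every network.

By Wiener's lemma, stability means that $(I-\mathcal D\otimes T(z))^{-1}$ has a summable impulse response. Since $(w_{i0}/\varpi_i)_{i\in\mathcal I}=\mathcal L\mathbf 1$, the vector of errors $\varepsilon_0-\varepsilon_i$ responds to the target $e^{st/h}$ with the gain
$$E(s)=S(\mathcal L,s)\mathbf 1,\qquad S(\mu,s)=1-\mu\,C(e^{-s})\big[I-(1-\mu)T(e^{-s})\big]^{-1}b(s).\tag{2}$$
For a stable estimator define
$$K(\mathcal G)=\sup_{\omega>0}\frac{\|E(\mathrm i\omega)\|_\infty}{\omega^2},\qquad
K_2(\mathcal G)=\sup_{\omega>0}\frac1{\omega^2}\left(\frac{\sum_i\varpi_i|E_i(\mathrm i\omega)|^2}{\sum_i\varpi_i}\right)^{1/2}.$$
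Thus $\gamma_2h^2K(\mathcal G)$ is the supremum of the *ultimate error* $\max_i\limsup_k|\varepsilon_i(t_k)-\varepsilon_0(t_k)|$ over the sinusoidal targets
$$\varepsilon_0(t)=\gamma_2(h/\omega)^2\cos(\omega t/h+\varphi).\tag{3}$$
These targets satisfy $|a_0|\le\gamma_2$, so lower bounds on $K$ also apply to the worst case over all admissible targets. The problem is to find how small $K$ can be for one estimator used on networks with small gaps.

**Remark 1.** In [1] it is also assumed that $|\upsilon_0|\le\gamma_1$. For fixed $\omega$, the target (3) satisfies this for all small $h$. Hence $K$ is a lower bound for the coefficient of $\gamma_2h^2$ in any error estimate that is independent of $\gamma_1$, or that holds for all small $h$ with the coefficients of (1) fixed.

### 2.2 Graph Families and Lemmas

A network is *undirected* if $w_{ij}=w_{ji}$ for $i,j\in\mathcal I$. Then $\mathcal L$ is self-adjoint for the weights $\varpi_i$, and its spectrum lies in $[\mu,2)$, where $\mu$ is the gap. Consequently,
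$$K_2(\mathcal G)\le\sup_{\mu\le\mu'<2}\ \sup_{\omega>0}\ |S(\mu',\mathrm i\omega)|/\omega^2 .\tag{4}$$

A family $(\mathcal G_\nu)_{\nu\ge1}$ with gaps $\mu_\nu$ is *regular* if $\mu_\nu\to0$ and $\mu_{\nu+1}/\mu_\nu\to1$.

A family is *weakly pinned* if the robots form a fixed strongly connected weighted digraph with $n\ge2$, and $w_{i0}=\zeta_i/\nu$ for a fixed nonzero vector $\zeta\ge0$. It is *aperiodic* if that digraph is aperiodic. In a weakly pinned family, $\mathcal D$ tends to an irreducible stochastic matrix $\mathcal D_\infty$. Perturbation of its simple eigenvalue $1$ shows that $\nu\mu_\nu$ has a positive limit, so the family is regular. The spectral projector $\Pi_\nu$ of $\mathcal L$ at $\mu_\nu$ satisfies
$$\Pi_\nu\mathbf 1\to\mathbf 1,\tag{5}$$
and the other eigenvalues of $\mathcal L$ tend to the nonzero eigenvalues of $I-\mathcal D_\infty$.

**Lemma 1.** *If the estimator is stable on a network $\mathcal G$ with gap $\mu$, and $K(\mathcal G)<\infty$, then $|S(\mu,s)|\le K(\mathcal G)|s|^2$ for $\operatorname{Re}s\ge0$.*

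*Proof.* By the Perron–Frobenius theorem, some probability vector $v$ satisfies $v^T\mathcal L=\mu v^T$. Hence $S(\mu,s)=v^TE(s)$. With conjugation and continuity, this gives the bound on the imaginary axis. For $\delta>0$, the function $S(\mu,s)/(s+\delta)^2$ is analytic in $\mathbb C_+$, continuous on its closure, and tends to zero at infinity. Apply the maximum principle and let $\delta\to0$. ∎

The *directed ring* has the nonzero weights $w_{10}=w_{1n}=1$ and $w_{i,i-1}=1$ for $2\le i\le n$.

**Lemma 2.** *If the estimator is stable on all directed rings, then $\rho(T(z))<1$ for $|z|<1$, and the estimator is universal.*

*Proof.* The function $z\mapsto\det(I-\lambda T(z))$ equals $1$ at $z=0$. By Hurwitz's theorem, the set of $\lambda$ for which it has no zero in the open unit disc is closed. This set contains the eigenvalues of $\mathcal D$ for every ring, namely all $n$-th roots of $1/2$. It therefore contains the unit circle. So the continuous function $\rho(T(z))$ never equals $1$ in the open disc, and it vanishes at $z=0$. This proves the first claim. The second follows because $\rho(T(z))\le1$ on the closed disc and $\rho(\mathcal D)<1$. ∎

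The next lemma is the source of the constant $c_p$. Its case of equal $a_j$ goes back to Schur's extremal polynomial $\mathrm{Ch}_p(x\cos\theta_0)$ [12]; see also [13]. The comparison function in the proof is of the classical Chebyshev–Markov type [14].

**Lemma 3.** *Let $a_1,\dots,a_p\ge0$ satisfy $\sum a_j\le p$. Let $N$ be a complex polynomial with $N(0)=1$ such that, for some finite $\kappa$,*
$$y^2|N(\mathrm iy)|\le\kappa\prod_{j=1}^p|1+\mathrm ia_jy|\qquad(y\in\mathbb R).$$
*Then $p\ge2$ and $\kappa\ge c_p$.*

*Proof.* Write the even part of $\operatorname{Re}N(\mathrm iy)$ as $F(y^2)$. Then $F$ is a real polynomial, $F(0)=1$, and
$$v|F(v)|\le\kappa W(v),\qquad W(v)=\prod_j(1+a_j^2v)^{1/2}\qquad(v\ge0).$$
Let $q$ be the number of positive $a_j$, and put $m=\lfloor q/2\rfloor$. Growth at infinity gives $\deg F\le m-1$. In particular $p\ge q\ge2$.

Since $q\ge2$, there is $d\in(0,1/\max a_j)$ for which the angles $\theta_j=\arcsin(a_jd)$, $1\le j\le p$, sum to $\pi/2$. Consider
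$$\Psi(v)=\prod_j\Big(\cos\theta_j+\mathrm ia_j\sqrt{v+d^2}\Big).$$
Its modulus is $W(v)$, and its argument $\psi(v)$ increases from $\pi/2$ to $q\pi/2$ on $[0,\infty]$. Its real part is a polynomial in $v$ of degree at most $m$ that vanishes at $0$. Write this polynomial as $-vF_*(v)$. Then
$$\frac{vF_*(v)}{W(v)}=-\cos\psi(v),\qquad F_*(0)=\psi'(0)=\frac1{2d}\sum_ja_j\cos\theta_j>0 .$$

Suppose that $\kappa F_*(0)<1$. Then $F_*-F_*(0)F$ takes nonzero values of alternating sign at the $m$ points where $\psi=\pi,2\pi,\dots,m\pi$. For even $q$, the last point is $\infty$ and is replaced by a large finite $v$. So this nonzero polynomial has $m-1$ positive zeros and a zero at $0$, although its degree is at most $m-1$. This is impossible, and hence $\kappa\ge1/F_*(0)$.

Put $X=\sum\sin\theta_j\cos\theta_j$ and $Y=\sum\sin\theta_j$. Since $Y\le pd$,
$$F_*(0)=\frac X{2d^2}\le\frac{p^2X}{2Y^2}.$$
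The function $2\cos\theta_0\sin\theta-\sin\theta\cos\theta-\theta$ has derivative $2\cos\theta\,(\cos\theta_0-\cos\theta)$, so its minimum on $[0,\pi/2]$ is at $\theta_0$. Summing over $\theta_1,\dots,\theta_p$ and using $\sum\theta_j=p\theta_0$ gives
$$X\le\cos\theta_0\,(2Y-p\sin\theta_0)\le\frac{Y^2\cos\theta_0}{p\sin\theta_0}.$$
Therefore $F_*(0)\le\frac p2\cot\theta_0=1/c_p$. ∎

## 3 Accuracy Limits under Sampled Interaction

### 3.1 Distributed Estimation Algorithms

For node variables $x_j$, write $[x]_i=\sum_{j\in\mathcal J}(w_{ij}/\varpi_i)(x_j-x_i)$. Both estimators of [1] satisfy $\dot\varepsilon_i=\upsilon_i$ and $\dot\upsilon_i=0$ between samples, and both are left continuous. At $t_k$ the first-order estimator jumps by
$$\Delta\varepsilon_i=\alpha[\varepsilon]_i,\qquad\Delta\upsilon_i=\beta[\upsilon]_i,\tag{6}$$
and the second-order estimator jumps by
$$\Delta\varepsilon_i=0,\qquad\Delta\upsilon_i=\alpha[\varepsilon]_i+\beta[\upsilon]_i.\tag{7}$$
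Estimator (6) sends two numbers. Estimator (7) needs only the single number $h(\alpha\varepsilon_i+\beta\upsilon_i)$.

We now extend (6) to any size $p\ge2$. Since $\mathrm{Ch}_p$ has the parity of $p$, the identity
$$M(e^{2\mathrm i\vartheta})=e^{\mathrm ip\vartheta}\,\mathrm{Ch}_p(\cos\theta_0\cos\vartheta)$$
defines a real polynomial $M$ of degree $p$, with $|M|\le1$ on the unit circle. The right side is $-\vartheta^2/c_p+O(\vartheta^3)$ as $\vartheta\to0$. Hence
$$Q(U)=\frac{c_p\,M(2U-1)}{(1-U)^2}$$
is a polynomial of degree $p-2$ with $Q(1)=1$. Define $\beta_1=1,\beta_2,\dots,\beta_{p-1}$ by
$$\sum_{l=1}^{p-1}\beta_lU^{l-1}=\frac{1-UQ(U)}{1-U}.\tag{8}$$
Robot $i$ stores and sends $\xi_i=(\xi_{i,0},\dots,\xi_{i,p-1})$. For a gain $0<\alpha\le1$, the *Chebyshev estimator* is
$$\begin{cases}
\xi_i(t_k^+)=\xi_i(t_k)+\alpha[\xi]_i(t_k),\\
\xi_{i,l}(t_{k+1})=\sum_{r=l}^{p-1}\xi_{i,r}(t_k^+),\\
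\xi_{0,0}=\varepsilon_0,\qquad\xi_{0,l}=\beta_l\,h\,\nabla^{l-1}\upsilon_0\quad(1\le l<p),
\end{cases}\tag{9}$$
where $\nabla$ is the backward difference over one period. The estimates are $\varepsilon_i(t_k)=\xi_{i,0}(t_k)$ and $\upsilon_i(t_k)=\xi_{i,1}(t_k)/h$.

**Remark 2.** For $p=2$, (9) is (6) with $\alpha=\beta$. The use of a cascade of differences is familiar from [5]; the new element is the choice (8). For any admissible target, the errors $\xi_i-\xi_0$ obey a recursion whose eigenvalues are those of $I-\alpha\mathcal L$, with forcing $O(\gamma_2h^2)$. On every fixed network, the ultimate position and velocity errors are therefore $O(\gamma_2h^2)$ and $O(\gamma_2h)$. So (9) can feed the PD controller of [1] in place of (6).

### 3.2 Analysis of Universal Estimators

The main lower bound is proved in Appendix A.

**Theorem 1.** *Suppose that a linear estimator of size $p$ is stable on all directed rings. Then along every regular family of networks,*
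$$\limsup_{\nu\to\infty}\ \mu_\nu^2\,K(\mathcal G_\nu)\ \ge\ c_p .\tag{10}$$

The constant cannot be increased for any $p$.

**Theorem 2.** *Let $p\ge2$ and $0<\alpha\le1$. Then (9) is a universal linear estimator of size $p$ with $T_0=0$, and it has the following properties.*

*(i) Along every weakly pinned family, assumed aperiodic if $\alpha=1$,*
$$\limsup_{\nu\to\infty}\mu_\nu^2K(\mathcal G_\nu)\le c_p/\alpha^2 .$$
*In particular, equality holds in (10) on these families when $\alpha=1$.*

*(ii) If $\alpha<1$, then $K_2(\mathcal G)\le c_p/(\alpha\mu)^2+c/\mu$ on every undirected network with gap $\mu$, where $c$ depends only on $p$ and $\alpha$.*

*Proof.* Let $A$ be the upper triangular matrix of ones. Then (9) has the form (1) with $T(z)=\alpha z(I-(1-\alpha)zA)^{-1}A$, and $C$ is the first row of $T$. The only eigenvalue of $T(z)$ is $\alpha z/(1-(1-\alpha)z)$, which has modulus at most one for $|z|\le1$. So the estimator is universal.

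To compute $S$, put
$$z=e^{-s},\qquad\varrho=1-\alpha\mu,\qquad U=\frac{1-z}{1-\varrho z},\qquad\text{so that}\quad 1-U=\frac{\alpha\mu z}{1-\varrho z}.$$
The components of the target's message have gains $m_0=1$ and $m_l=\beta_ls(1-z)^{l-1}$. In the mode $\mu$, the gains $x_l$ of the robot's components satisfy
$$(1-\varrho z)x_l=x_{l+1}+\alpha\mu z\,m_l,\qquad x_p=0 .$$
By (8),
$$x_0=(1-U)\sum_{l=0}^{p-1}\frac{m_l}{(1-\varrho z)^l}=1-U+\frac{s\,(1-UQ(U))}{1-\varrho z}.$$
Thus
$$S=1-x_0=\frac{s(1-z)}{(1-\varrho z)^2}\,Q(U)+\frac{1-z-s}{1-\varrho z}.$$
For $s=\mathrm i\omega$ we have $|1-z|\le\omega$ and $|1-z-s|\le\omega^2/2$. Hence, for every complex $\mu$ with $|\varrho|<1$,
$$\frac{|S(\mu,\mathrm i\omega)|}{\omega^2}\le\frac{|Q(U)|}{|1-\varrho z|^2}+\frac1{2|1-\varrho z|}.\tag{11}$$

Now let $\mu$ be real with $0<\alpha\mu<2$. The first term in (11) equals $c_p|M(2U-1)|/(\alpha\mu)^2$. As $z$ traverses the unit circle, $2U-1$ traverses the circle with diameter $[-1,\frac{2+\alpha\mu}{2-\alpha\mu}]$. The maximum principle, applied inside and outside the unit circle, gives $|M(V)|\le\max(1,|V|)^p$. Therefore
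$$\frac{|S(\mu,\mathrm i\omega)|}{\omega^2}\le\frac{c_p}{(\alpha\mu)^2}\Big(\frac{2+\alpha\mu}{2-\alpha\mu}\Big)^p+\frac1{2(1-|1-\alpha\mu|)}.\tag{12}$$
For $\alpha<1$ and $0<\mu<2$, the right side is at most $c_p/(\alpha\mu)^2+c/\mu$. With (4), this proves (ii).

Under the hypotheses of (i), every nonzero eigenvalue $\mu'$ of $I-\mathcal D_\infty$ satisfies $|1-\alpha\mu'|<1$. Enclose these eigenvalues in a fixed circle $\Gamma=\{\mu':|1-\alpha\mu'|=r_0\}$ with $r_0<1$. For large $\nu$,
$$E(\mathrm i\omega)=S(\mu_\nu,\mathrm i\omega)\,\Pi_\nu\mathbf 1+\frac1{2\pi\mathrm i}\oint_\Gamma S(\mu',\mathrm i\omega)(\mu'I-\mathcal L)^{-1}\mathbf 1\,d\mu'.$$
By (11), the integral is $O(\omega^2)$ uniformly in $\nu$ and $\omega$. Now (5) and (12) give (i). ∎

To compare estimators at equal communication cost, let $R=p/h$ be the number of values that a robot sends per second.

**Corollary 1.** *Fix $R$ and an aperiodic weakly pinned family.*

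*(i) For every universal linear estimator of rate $R$, and for infinitely many $\nu$, some target (3) produces an ultimate error larger than $\pi\gamma_2/(R\mu_\nu)^2$. The constant $\pi$ cannot be increased.*

*(ii) Estimator (6) with $\alpha=\beta=1$ and rate $R$ has ultimate error at most $(4+o(1))\gamma_2/(R\mu_\nu)^2$ for every target with $|a_0|\le\gamma_2$. No universal linear estimator of size two has a smaller constant.*

*Proof.* We have $c_ph^2=p^2c_p/R^2$, and $p^2c_p=2p\tan\frac{\pi}{2p}$ decreases strictly to $\pi$, with value $4$ at $p=2$. So (i) and the last claim of (ii) follow from Theorems 1 and 2.

For the upper bound in (ii), the error vectors of (6) satisfy
$$\bar\upsilon(t_{k+1})=\mathcal D\bar\upsilon(t_k)+\Delta_2(k)\mathbf 1,\qquad
\bar\varepsilon(t_{k+1})=\mathcal D\big(\bar\varepsilon(t_k)+h\bar\upsilon(t_k)\big)+\Delta_1(k)\mathbf 1 .$$
Taylor's formula gives $|\Delta_1|\le\gamma_2h^2/2$ and $|\Delta_2|\le\gamma_2h$. Since $\mathcal D\ge0$, we obtain entrywise $\limsup|\bar\upsilon|\le\gamma_2h\mathcal L^{-1}\mathbf 1$, and then
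$$\limsup|\bar\varepsilon|\le\gamma_2h^2\mathcal L^{-1}\big(\mathcal D\mathcal L^{-1}+\tfrac12I\big)\mathbf 1\le\gamma_2h^2\mathcal L^{-2}\mathbf 1 .$$
Finally, $\mathcal L^{-2}\mathbf 1=\mu_\nu^{-2}\Pi_\nu\mathbf 1+O(1)$, and (5) applies. ∎

### 3.3 Analysis of Non-universal Estimators

An estimator has *exponentially fading memory* if, for some $\eta>0$,
$$\sum_l\big(e^{\eta l}\|T_l\|+e^{\eta l}\|C_l\|+e^{\eta\tau_l}\|B_l\|\big)<\infty .$$
This includes all estimators (1) built from finite-dimensional filters. The next theorem shows how much they can gain by giving up stability on directed rings.

**Theorem 3.** *(i) For every linear estimator with exponentially fading memory, of any size, there are $c,\mu_0>0$ with the following property. On every network with gap $\mu\le\mu_0$ on which the estimator is stable, $K(\mathcal G)\ge c\mu^{-3/2}$.*

*(ii) Estimator (7) with $\alpha h=\beta=1/2$ has exponentially fading memory. On every undirected network with gap $\mu$, it is stable and satisfies $K_2(\mathcal G)\le5\mu^{-3/2}$.*

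The proof of (i) locates the slow poles through their first two power sums, an idea from the theory of stable perturbations [16]. It then uses an integral estimate in the spirit of Bernstein inequalities for rational functions [15]. Part (ii) is a sampled counterpart of the estimate in [9].

*Proof.* (i) Implied constants depend only on the estimator. The functions $D(\mu,s)=\det(I-(1-\mu)T(e^{-s}))$ and $SD$ are analytic near $(0,0)$, and they coincide for $\mu=0$. Since $D(0,s)\to1$ as $s\to+\infty$, the function $D(0,\cdot)$ has a finite order $q\ge0$ at $s=0$.

By the Weierstrass preparation theorem, there is $r>0$ such that, for $|s|\le r$ and small $\mu$,
$$S(\mu,s)=\phi(\mu,s)\,\frac{\mathcal N_\mu(s)}{\mathcal P_\mu(s)} .$$
Here $|\phi|$ is bounded above and below by positive constants. The polynomials $\mathcal N_\mu,\mathcal P_\mu$ are monic of degree $q$, and their other coefficients are $O(\mu)$. For small $\mu$, all their roots lie in $|s|\le r/2$.

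Let $\mu$ be the gap of a network on which the estimator is stable, and assume $K=K(\mathcal G)<\infty$. The roots $s_l$ of $\mathcal P_\mu$ then have negative real parts. Since $\sum s_l$ and $\sum s_l^2$ are $O(\mu)$,
$$\Sigma:=\sum_l|\operatorname{Re}s_l|=O(\mu),\qquad
\sum_l|s_l|^2=2\sum_l(\operatorname{Re}s_l)^2-\operatorname{Re}\sum_ls_l^2=O(\mu).\tag{13}$$
By Lemma 1, $\mathcal N_\mu$ is divisible by $s^2$. Set
$$F(s)=\frac{\mathcal N_\mu(s)}{s^2\mathcal P_\mu(s)},\qquad\Theta(s)=\prod_l\frac{s-s_l}{s+\bar s_l}.$$
On the imaginary axis, $|\Theta|=1$ and $|F|=O(K+1)$. The latter bound follows from Lemma 1 for $|s|\le r$, and from the location of the roots for $|s|\ge r$.

If a rational function behaves like $a/s$ at infinity, its principal-value integral $\int d\omega$ along $s=\mathrm i\omega$ is $\pi a$ when all its poles lie in the open left half-plane. It is $-\pi a$ when they all lie in $\mathbb C_+$. The first case applies to $sF$, with $a=1$. The second applies to $sF\Theta^k$ for $k\ge1$, with $a=1$, and to $1-\Theta$, with $a=-2\Sigma$. Hence
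$$\int_{\mathbb R}sF\,(1-\Theta)^3\,d\omega=2\pi,\qquad
\int_{\mathbb R}|1-\Theta|^2d\omega=2\int_{\mathbb R}\operatorname{Re}(1-\Theta)\,d\omega=4\pi\Sigma .$$
Let $t=\max|s_l|$. For $|\omega|\le2t$ we have $|\omega||1-\Theta|\le4t$. For $|\omega|\ge2t$,
$$|1-\Theta|\le\sum_l\frac{2|\operatorname{Re}s_l|}{|\mathrm i\omega+\bar s_l|}\le\frac{4\Sigma}{|\omega|}.$$
By (13), it follows that
$$2\pi\le O(K+1)\cdot4\max(t,\Sigma)\cdot4\pi\Sigma=O\big((K+1)\mu^{3/2}\big).$$
This proves (i).

(ii) With $z=e^{-s}$, the estimator has
$$C(z)=\frac{z}{1-z+z^2/2},\qquad T(z)=(1-z/2)\,C(z),\qquad b(s)=\frac{1+s}2 .$$
The poles $z=1\pm\mathrm i$ lie outside the unit disc. For $0<\mu<2$, put $\chi=1-\mu/2$. Then
$$S(\mu,s)=\frac{(1-z)^2+\frac\mu2z(1-z-s)}{1-2\chi z+\chi z^2}.$$
The denominator is the numerator of $1-(1-\mu)T(z)$. Its roots have modulus $\chi^{-1/2}>1$, which gives stability. For $s=\mathrm i\omega$, the numerator of $S$ has modulus at most $3\omega^2/2$, while
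$$|1-2\chi z+\chi z^2|^2=\chi(2\cos\omega-1-\chi)^2+(1-\chi)^3\ge(\mu/2)^3 .$$
So $|S|/\omega^2\le3\sqrt2\,\mu^{-3/2}$, and (4) completes the proof. ∎

**Remark 3.** The lower bounds also apply to robot positions. Consider identical robots with constant inertia and no Coriolis, gravity or disturbance terms. Let them use the PD controller of [1], with references $\varepsilon_i(t_k^+)$ and $\upsilon_i(t_k^+)$ produced by summable filters of $u_i$. Their sampled positions are again outputs of the form (1), with a different $C$.

**Remark 4.** Theorems 1 and 3 do not cover estimators that are nonlinear, vary aperiodically in time, differ between robots, are tuned to the network, or process each neighbour's message separately. Messages are exact real numbers. Theorem 2 gives stability on all digraphs, but its accuracy claims concern only the stated networks.

## 4 Illustrative Examples

**Example 1.** Formula (8) gives the following estimators.

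| $p$ | $Q(U)$ | $(\beta_1,\dots,\beta_{p-1})$ | $c_p$ | $p^2c_p$ |
|---|---|---|---|---|
| 2 | $1$ | $(1)$ | $1$ | $4$ |
| 3 | $U$ | $(1,1)$ | $\frac{2}{3\sqrt3}$ | $3.464$ |
| 4 | $U^2+\frac{\sqrt2-1}{2}(1-U)^2$ | $\big(1,\frac{3-\sqrt2}{2},\frac{1+\sqrt2}{2}\big)$ | $\frac{\sqrt2-1}{2}$ | $3.314$ |

Running (6) twice per period with $\alpha=\beta=1$ also uses four numbers and gives the constant $1/4$. Since $c_4\approx0.207$, one longer message is better than two shorter ones in the setting of Theorem 2(i).

**Example 2.** Let $n$ robots form a complete graph with unit weights, and let only robot 1 observe the target, with $w_{10}=1$. On vectors that are constant over robots $2,\dots,n$, the matrix $\mathcal D$ acts as
$$\begin{bmatrix}0&\frac{n-1}{n}\\[2pt]\frac1{n-1}&\frac{n-2}{n-1}\end{bmatrix}.$$
This subspace contains $\mathbf 1$ and the Perron vector. The matrix tends to a stochastic matrix with eigenvalues $1$ and $0$, and the gap is asymptotic to $n^{-2}$. The proof of Theorem 2(i) applies on the subspace. Hence the least value of $\limsup K/n^4$ over universal linear estimators of size $p$ is exactly $c_p$, although every robot is within two hops of the target.

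**Example 3.** Consider the chain $w_{10}=w_{i,i+1}=w_{i+1,i}=1$. With $\vartheta_j=(2j-1)\pi/(2n)$, the eigenvalues of $\mathcal L$ are
$$1-\cos\vartheta_j\ge\frac{(2j-1)^2}{2n^2},\qquad 1\le j\le n,$$
and the eigenvectors are $(\sin i\vartheta_j)_{i\in\mathcal I}$. After normalization in the weighted mean square, their entries are at most $\sqrt2$ in modulus. Therefore
$$K\le\sqrt2\sum_j\sup_{\omega>0}|S(1-\cos\vartheta_j,\mathrm i\omega)|/\omega^2 .$$
The gap is asymptotic to $\pi^2/(8n^2)$. By Theorem 1, and by (12) with $\alpha=1/2$, the infimum of $\limsup K/n^4$ over universal linear estimators of size $p\ge2$ lies between $0.65\,c_p$ and $23\,c_p$.

The estimator of Theorem 3(ii) has $K=O(n^3)$ on chains. By Theorem 3(i), no fixed linear estimator with exponentially fading memory has a smaller order. Within that class, stability on all digraphs costs a factor of order exactly $n$ on chains.

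## 5 Conclusion

For identical linear estimators that average their messages and are stable on all digraphs, the optimal small-gap constant for sinusoidal targets is $\frac2p\tan\frac{\pi}{2p}$. It is attained on weakly pinned aperiodic digraphs with one round per period and finite memory. There the first-order estimator of [1] is asymptotically optimal for its message size, and within $4/\pi$ of optimal for its transmission rate. On chains, the second-order estimator has the best order among fixed linear estimators with exponentially fading memory. For the worst case over all targets of bounded acceleration, Corollary 1 places the optimal constant at fixed rate between $\pi$ and $4$. We have not determined its exact value.

## Appendix A: Proof of Theorem 1

By Lemma 2, $\rho(T(z))<1$ for $|z|<1$, and the estimator is stable on every $\mathcal G_\nu$. For $s\in\mathbb C_+$ put
$$H(s)=T(e^{-s})\big(I-T(e^{-s})\big)^{-1}.$$
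Then $I-(1-\mu)T=(I-T)(I+\mu H)$. We rescale $\mu=\delta x$ and replace $s$ by $\delta s$. We first find the limit of the denominator of $S$ as $\delta\to0$, and then treat the numerator.

**Step 1: Bounds on the eigenvalues of $H$.** For $|\eta|=1$, let
$$f_\eta(z)=\operatorname{tr}(I-\eta T(z))^{-1}-p/2 .$$
Each eigenvalue $\lambda$ of $T(z)$ contributes $\operatorname{Re}\frac1{1-\eta\lambda}-\frac12>0$ to $\operatorname{Re}f_\eta$. Also $f_\eta(0)=p/2$, because $T_0$ is nilpotent. By Herglotz's theorem,
$$f_\eta(z)=\frac12\int_{|\zeta|=1}\frac{\zeta+z}{\zeta-z}\,dm_\eta(\zeta)$$
for a positive measure $m_\eta$ of mass $p$. In particular, $\operatorname{Re}f_\eta(z)\le\frac{p}{1-|z|}-\frac p2$. Choosing $\eta$ with $\eta\lambda=|\lambda|$ gives $\frac1{1-|\lambda|}\le\frac p{1-|z|}$. So every eigenvalue $g=\lambda/(1-\lambda)$ of $H(s)$ satisfies
$$\operatorname{Re}g>-\frac12,\qquad|g|\le\frac p{1-e^{-\operatorname{Re}s}}.\tag{A.1}$$
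Since $\operatorname{tr}H(s)=f_1(e^{-s})-p/2$, dominated convergence gives
$$\delta\operatorname{tr}H(\delta s)\to\frac as\quad(\delta\to0^+),\qquad a=m_1(\{1\})\in[0,p].\tag{A.2}$$

**Step 2: The limit of the denominator.** Let $D_\delta(x,s)=\det(I+\delta xH(\delta s))$. By (A.1) and Montel's theorem, its coefficients as a polynomial in $x$ converge locally uniformly on $\mathbb C_+$ along a sequence $\delta\to0$. Write the limit as $\prod_{j=1}^p(1+xg_j(s))$, where the unordered numbers $g_j(s)$ are the limits of the eigenvalues of $\delta H(\delta s)$. By (A.1) and (A.2),
$$\sum_jg_j(s)=\frac as,\qquad0\le\operatorname{Re}g_j(s)\le\frac{a\operatorname{Re}s}{|s|^2},\qquad|g_j(s)|\le\frac p{\operatorname{Re}s}.\tag{A.3}$$
The power sums $P_l=\sum_jg_j^l$ are analytic on $\mathbb C_+$. We show that each $s^lP_l(s)$ is constant.

By (A.3),
$$|\operatorname{Im}P_2|\le2\sum_j|g_j|\operatorname{Re}g_j\le2p^2/|s|^2 .$$
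Let $s$ approach a nonzero point of the imaginary axis. The gradient estimate for harmonic functions, on the disc of radius $\frac12\operatorname{Re}s$ about $s$, gives $P_2'(s)=O(1/\operatorname{Re}s)$. Integrating horizontally gives $P_2(s)=O(\log(1/\operatorname{Re}s))$. Hence
$$\sum_j|g_j|^2=2\sum_j(\operatorname{Re}g_j)^2-\operatorname{Re}P_2=O\big(\log(1/\operatorname{Re}s)\big).$$
Together with (A.3), this implies
$$|\operatorname{Im}(\mathrm i^lP_l)|\le l\sum_j|g_j|^{l-1}\operatorname{Re}g_j\to0 .$$
By the Schwarz reflection principle, $P_l$ extends analytically to $\mathbb C\setminus\{0\}$, and the extension satisfies $|P_l(s)|\le p\,(p/|\operatorname{Re}s|)^l$.

For $r>0$, consider on the annulus $r/2\le|s|\le2r$ the function
$$\Big(1+\frac{4s^2}{r^2}\Big)^l\Big(1+\frac{s^2}{4r^2}\Big)^l s^lP_l(s).$$
On each boundary circle, one bracket has modulus $2|\operatorname{Re}s|/|s|$ and the other has modulus at most $17$. So the function is bounded by $p(34p)^l$ on the annulus. On $|s|=r$, the product of the two brackets has modulus at least $9/4$. Since $r$ is arbitrary, $s^lP_l$ is bounded on $\mathbb C\setminus\{0\}$, and it is constant by Liouville's theorem.

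The multiset $\{sg_j(s)\}$ is therefore independent of $s$. Denote it by $\{a_j\}$. Since $\operatorname{Re}(a_j/s)\ge0$ for all $s\in\mathbb C_+$, each $a_j$ is real and nonnegative. Thus, along our sequence,
$$D_\delta(x,s)\to\prod_{j=1}^p\Big(1+\frac{a_jx}s\Big),\qquad a_j\ge0,\qquad\sum_ja_j\le p .\tag{A.4}$$

**Step 3: The limit of the numerator.** If the upper limit in (10) is infinite, there is nothing to prove. Otherwise, take any finite $\kappa$ above it. Lemma 1 gives, for large $\nu$,
$$|S(\mu_\nu,s)|\le\kappa|s|^2/\mu_\nu^2\qquad(s\in\mathbb C_+).$$
By (2) and Cramer's rule, $N_\delta(x,s)=S(\delta x,\delta s)D_\delta(x,s)$ is a polynomial in $x$ of degree at most $p$. Its coefficients are analytic on $\mathbb C_+$, and $N_\delta(0,s)=1$.

Fix $x>0$. Let $\nu$ be the first index with $\mu_\nu\le\delta x$, and put $x_\delta=\mu_\nu/\delta$. As $\delta\to0$, we have $\nu\to\infty$, and $x_\delta\to x$ because the family is regular. For small $\delta$,
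$$|N_\delta(x_\delta,s)|\le\kappa\,|s|^2x_\delta^{-2}\,|D_\delta(x_\delta,s)| .$$
Apply this with $x=1,\dots,p$, and use $N_\delta(0,s)=1$. Lagrange interpolation shows that the coefficients of $N_\delta$ are locally bounded on $\mathbb C_+$. They therefore converge locally uniformly along a further subsequence. Write the limit as $\sum_{l=0}^pn_l(s)(x/s)^l$, with $n_l$ analytic and $n_0=1$. By (A.4),
$$\Big|\sum_{l=0}^pn_l(s)\Big(\frac xs\Big)^l\Big|\le\kappa\Big|\frac sx\Big|^2\prod_{j=1}^p\Big|1+\frac{a_jx}s\Big|\qquad(x>0,\ s\in\mathbb C_+).\tag{A.5}$$
Interpolation at $x=0,|s|,2|s|,\dots,p|s|$ now shows that each $n_l$ is bounded on all of $\mathbb C_+$.

**Step 4: Averaging over scales.** The right side of (A.5) depends only on $x/s$. Hence (A.5) remains true when each $n_l$ is replaced by
$$n_{l,\Lambda}(s)=\frac1\Lambda\int_0^\Lambda n_l(e^\tau s)\,d\tau .$$
These analytic functions are uniformly bounded, and
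$$s\,n_{l,\Lambda}'(s)=\frac{n_l(e^\Lambda s)-n_l(s)}\Lambda\to0\qquad(\Lambda\to\infty).$$
Along a sequence $\Lambda\to\infty$, they therefore converge to constants $\bar n_l$, with $\bar n_0=1$. The ratio $y=x/s$ ranges over all of $\mathbb C_+$, so the polynomial $N(y)=\sum\bar n_ly^l$ satisfies
$$|y|^2|N(y)|\le\kappa\prod_{j=1}^p|1+a_jy|$$
on $\mathbb C_+$, and by continuity on the imaginary axis. Lemma 3 gives $p\ge2$ and $\kappa\ge c_p$. Since $\kappa$ was any number above the upper limit, (10) follows. ∎

## References

[1] M.-F. Ge, Z.-H. Guan, B. Hu, D.-X. He, R.-Q. Liao. Distributed controller-estimator for target tracking of networked robotic systems under sampled interaction. *Automatica* 69, 2016. arXiv:1605.08542.

[2] E. Tegling, B. Bamieh, H. Sandberg. Scale fragilities in localized consensus dynamics. arXiv:2203.11708.

[3] J. Hansson, E. Tegling. A closed-loop design for scalable high-order consensus. *IEEE Conference on Decision and Control*, 2023.

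[4] D. Nojavanzadeh, Z. Liu, A. Saberi, A. A. Stoorvogel. Scale-free collaborative protocol design for synchronization of homogeneous and heterogeneous discrete-time multi-agent systems. arXiv:2004.09498.

[5] M. Zhu, S. Martínez. Discrete-time dynamic average consensus. *Automatica* 46, 2010.

[6] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, S. Martínez. Tutorial on dynamic average consensus: the problem, its applications, and the algorithms. arXiv:1803.04628.

[7] P. Barooah, J. P. Hespanha. Error amplification and disturbance propagation in vehicle strings with decentralized linear control. *IEEE Conference on Decision and Control*, 2005, 4964–4969.

[8] I. Herman, M. Sebek. Scaling of H-infinity norm in symmetric bidirectional platoons. *IFAC NecSys*, 2016, 91–96.

[9] H. Hao, P. Barooah. Decentralized control of large vehicular formations: stability margin and sensitivity to external disturbances. arXiv:1108.1409.

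[10] A. Farnam, A. Sarlette. About string stability of a vehicle chain with unidirectional controller. arXiv:1810.12616.

[11] Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. arXiv:1605.03529.

[12] I. Schur. Über das Maximum des absoluten Betrages eines Polynoms in einem gegebenen Intervall. *Mathematische Zeitschrift* 4, 1919.

[13] M. Lachance, E. B. Saff, R. S. Varga. Inequalities for polynomials with a prescribed zero. *Mathematische Zeitschrift* 168, 1979.

[14] N. I. Akhiezer. *Theory of Approximation*. Ungar, 1956.

[15] P. Borwein, T. Erdélyi. Sharp extensions of Bernstein's inequality to rational spaces. *Mathematika* 43, 1996.

[16] J. V. Burke, M. L. Overton. Stable perturbations of nonsymmetric matrices. *Linear Algebra and its Applications* 171, 1992.
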